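\documentclass[a4paper, 10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent {\bf \em #1:}}{\hfill $\Box$ \bigskip}

\newcommand{\sol}{\mathit{sol}}
\newcommand{\isl}{\mathit{isl}}
\newcommand{\df}{\mathit{def}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Largest Islands for SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An island is a set of clauses whose solutions are connected by single
flips. A greedy algorithm finds an island containing half of the clauses of
any CNF formula. We show that this is asymptotically optimal for random
$k$-SAT with $k$ large, at densities from $\omega(2^k\ln k/k)$ up to
$2^k\ln 2-k^{10}$. In this range, with high probability, every island in the
formula becomes primal non-conflicting after deleting at most an $o_k(1)$
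fraction of the formula's clauses. For every $k\ge3$ we also show that one
half is the exact worst-case constant, and that approximating the largest
island within any constant factor below two is PSPACE-hard.
\end{abstract}

\section{Background and Definitions} \label{back}

We first fix our notation and recall the facts on which we build.

\subsection{SAT and Local Search}

Let $V$ be a set of $n$ propositional variables. A {\em clause\/} is a
nonempty disjunction of literals on distinct variables, and a
{\em $k$-clause\/} has exactly $k$ literals. A {\em state\/} assigns 0 or 1
to each variable. We write $\sol(Q)$ for the set of states that satisfy all
clauses in a set $Q$.

Join two states of $\sol(Q)$ if they differ on at most $t$ variables. The
connected components of this graph are the {\em $t$-components\/} of $Q$, or
just the {\em components\/} when $t=1$. A local search that flips at most
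$t$ variables per move, and never violates a clause of $Q$, stays in one
$t$-component.

For $U\subseteq V$, let $Q[U]$ consist of the clauses of $Q$ whose variables
all lie in $U$. Let $\#_Q(l)$ be the number of clauses of $Q$ containing the
literal $l$, and put
\[ d_Q(x)=\min\{\#_Q(x),\#_Q(\bar x)\}. \]
A variable $x$ {\em supports\/} a clause $c$ under a state $s$ if $c$ has
exactly one true literal under $s$, and this literal is on $x$.

\subsection{Islands}

Fang, Kilani, Lee and Stuckey~\cite{FKLS} call $Q$ an {\em island\/} if it
has at most one component. To solve a clause set $C$, they propose to
extract a large island $Q\subseteq C$ and confine local search to $\sol(Q)$.
Every solution of $C$ then remains reachable. We write
\[ \isl(C)=\max\{|Q| : Q\subseteq C \mbox{ is an island}\}. \]
A subset of an island need not be an island.

Given an ordering of $V$, the {\em primal literal\/} of a clause is the
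literal on its least variable. A set $Q$ is {\em primal non-conflicting\/}
if, for some ordering, no two of its primal literals are complementary.
Equivalently, the pure literal rule removes all of $Q$. Every such set is an
island~\cite[Theorem~3]{FKLS}. We define the {\em defect\/} $\df(Q)$ to be
the least number of clauses whose deletion makes $Q$ primal non-conflicting.

\subsection{Random Clause Sets}

A {\em random clause set of density $\alpha$\/} consists of
$m=\lceil\alpha n\rceil$ independent uniformly random $k$-clauses on $V$. An
event holds {\em with high probability\/} (w.h.p.) if its probability tends
to 1 as $n\to\infty$ with $k$ and $\alpha$ fixed. For $k\ge3$ the clauses
are distinct w.h.p. We put
\[ \rho=k\alpha/2^k, \qquad u=2^{-k}n, \qquad N=2^n(1-2^{-k})^m, \]
so that $N$ is the expected number of solutions. We need one known result
about a random clause set $C$. It is due to Achlioptas, Coja-Oghlan and
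Ricci-Tersenghi~\cite{ACR}, and is stated in a slightly stronger form
in~\cite[Theorem~5.2]{CP}. If $k\ge4$ and $\alpha\le2^k\ln2-k$, then w.h.p.
\begin{equation} \label{count}
|\sol(C)|\ge Ne^{-ku}.
\end{equation}
For $\alpha>2^k\ln2$ there is w.h.p.\ no solution.

\section{Largest Islands} \label{results}

The greedy algorithm of~\cite{FKLS} extracts a primal non-conflicting
subset. With the ratio rule used in their experiments, it keeps at least as
many clauses as it discards at each step. Hence $\isl(C)\ge|C|/2$ for every
$C$. Fang et al.\ note that their condition is only sufficient, and leave a
closer characterization open. Two questions decide how far their method can
go:
\begin{itemize}
\item Does a hard clause set contain islands that are far from primal
      non-conflicting?
\item Can a better condition, or a better algorithm, guarantee more than
      half of the clauses?
\end{itemize}

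Our main result is an approximate converse to their theorem for random
clause sets. It holds for all subsets simultaneously, however they are
chosen.

\begin{theorem} \label{main}
For every sufficiently large $k$ there is $\beta>0$ with the following
property. Let $2^k(\ln k)/k\le\alpha\le2^k\ln2-k^{10}$, and put
\[ \theta=(\ln k)^{2/3}+\ln\rho, \qquad
   \varepsilon=\frac{\ln k+5\theta\ln\rho}{2\rho}. \]
Then a random clause set $C$ of density $\alpha$ satisfies the following
w.h.p.
\begin{enumerate}
\item[(a)] For every $Q\subseteq C$ with $\df(Q)>\varepsilon m$, each
$\beta n$-component of $Q$ contains at most $e^{-\beta n}|\sol(C)|$
solutions of $C$.
\item[(b)] Every island $Q\subseteq C$ has $\df(Q)\le\varepsilon m$, and
\[ m/2\le\isl(C)\le(1/2+\varepsilon)m. \]
\end{enumerate}
\end{theorem}

The proof is given in Sections~\ref{patterns} and~\ref{random}. Since
$\rho\ge\ln k$, we have
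\[ \varepsilon=\frac{\ln k}{2\rho}+O(\rho^{-1/4}). \]
Thus $\varepsilon\to0$ whenever $\rho/\ln k\to\infty$, and
$\varepsilon=O((\ln k)^2/k)$ at densities of order $2^k$. At such densities
no island is appreciably larger than the greedy one. Part~(a) shows that
little is gained by allowing moves of $o(n)$ flips, or by asking only that a
constant fraction of the solutions remain reachable.

The closest earlier results concern the single subset $Q=C$. Following
\cite{MMZ,ACR}, Achlioptas and Coja-Oghlan~\cite{AC} proved that $\sol(C)$
shatters into exponentially small parts, with most variables frozen, from
$\rho=(1+o_k(1))\ln k$ almost up to the satisfiability threshold. Sharper
bounds are due to Coja-Oghlan and Pachon-Pinzon~\cite{CP} and to Wang, Yin,
Yu and Zhang~\cite{WYYZ}. These results also apply to a subset chosen
without looking at the clauses, which shatters once it holds about a
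fraction $(\ln k)/\rho$ of them. They do not cover a subset chosen after $C$
is seen, and the greedy island shows that such a choice can do far better.

Wang et al.~\cite[Theorem~1.1]{WYYZ} also show that, for large $k$ and
$\rho\le\ln k+\ln\ln k$, w.h.p.\ one component of $C$ contains almost all
solutions. At $\rho=\ln k$ we have $\df(C)\ge(1/2-1/k)m$ by
Lemma~\ref{uniform} below. So the constant in the leading term
$(\ln k)/(2\rho)$ of part~(a) is best possible at the lower end of our
range.

In the worst case the constant $1/2$ is exact for short clauses as well.

\begin{theorem} \label{worst}
For every $k\ge2$ and $\delta>0$ there is a satisfiable nonempty set $C$ of
$k$-clauses with $\isl(C)\le(1/2+\delta)|C|$.
\end{theorem}

\begin{theorem} \label{hard}
Fix $k\ge3$ and $0<\delta<1/2$. Given a satisfiable set $C$ of $k$-clauses,
it is PSPACE-hard to distinguish $\isl(C)=|C|$ from
$\isl(C)\le(1/2+\delta)|C|$.
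\end{theorem}

Both are proved in Section~\ref{parity}. Unless
$\mathrm{P}=\mathrm{PSPACE}$, the greedy algorithm therefore has the best
constant approximation ratio possible in polynomial time. Gopalan, Kolaitis,
Maneva and Papadimitriou~\cite{GKMP} proved the hardness of deciding whether
$\isl(C)=|C|$. The gap results for maxmin reconfiguration, such as those of
Hirahara and Ohsaka~\cite{HO}, concern a different quantity. There the
endpoints are given, and the violated constraints may change along the path.

\section{A Peeling Algorithm} \label{peeling}

All three theorems rest on one alternative. We repeatedly remove variables
that have a rare literal. Either this shows that $Q$ has small defect, or it
stops at a set of variables whose literals are all frequent. In the second
case we look for a solution in which these variables block one another.
Figure~\ref{peelAlg} gives the procedure.

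\begin{figure}[ht]
\begin{center}
\parbox{0.85\textwidth}{
\begin{algorithmic}
\STATE \textbf{procedure} \textsf{peel}($Q$:in, $t$:in, $h$:in, $U$:out)
\STATE $U\leftarrow V$;
\WHILE{$|V-U|<h$ and some $x\in U$ has $d_{Q[U]}(x)<t$}
  \STATE $U\leftarrow U-\{x\}$;
\ENDWHILE
\end{algorithmic}
}
\end{center}
\caption{The \textsf{peel} algorithm} \label{peelAlg}
\end{figure}

\begin{lemma} \label{peel}
The output $U$ satisfies $\df(Q)\le t|V-U|+|Q[U]|/2$.
\end{lemma}
\begin{proof}
List the removed variables in order of removal, followed by $U$ in any
order. Group the clauses of $Q$ by their least variable, and in each group
delete the clauses in which that variable has its rarer sign, breaking ties
arbitrarily. What remains is primal non-conflicting. The group of a removed
variable loses fewer than $t$ clauses. The other groups partition $Q[U]$,
and each loses at most half.
\end{proof}

Let $s\in\sol(Q)$. A set $K\subseteq V$ is a {\em core\/} of $(Q,s)$ if each
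variable of $K$ supports a clause of $Q[K]$ under $s$. It is a {\em double
core\/} if each supports at least two. These notions and the next lemma are
standard in the study of frozen variables~\cite{ACR,AC,CP}.

\begin{lemma} \label{core}
(a) If $K$ is a core of $(Q,s)$, then all states in the component of $s$
agree on $K$.

(b) Suppose that, for every nonempty set $D$ of at most $t$ variables, fewer
than $2|D|$ clauses of $Q$ contain two or more variables of $D$. If $K$ is a
double core of $(Q,s)$, then all states in the $t$-component of $s$ agree on
$K$.
\end{lemma}
\begin{proof}
On a path from $s$, consider the first move that changes a variable of $K$,
and let $D$ be the set of variables of $K$ that it changes. A clause of
$Q[K]$ supported by $x\in D$ stays true only if it contains a second
variable of $D$. In~(a) this is impossible since $|D|=1$. In~(b) it gives
$2|D|$ distinct clauses with two or more variables of $D$.
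\end{proof}

\section{Parity Clause Set} \label{parity}

We first apply the algorithm where the solutions are explicit. The equations
below are a $k$-partite form of the linearity test of Blum, Luby and
Rubinfeld~\cite{BLR}.

Let $k\ge3$, and let $A$ be a vector space over $\mathbb{F}_2$ with
$\nu\ge k2^{k+2}$ elements. Take variables $x_{i,a}$ for $1\le i\le k$ and
$a\in A$. For each tuple with $a_1+\cdots+a_k=0$, impose the equation
\[ x_{1,a_1}+\cdots+x_{k,a_k}=0 \pmod 2 \]
by $2^{k-1}$ clauses, one forbidding each valuation of odd weight. Call the
resulting set $P$, so that $|P|=(2\nu)^{k-1}$. Each variable lies in
$\Delta=\nu^{k-2}$ equations, and two variables share at most $\Delta/\nu$
equations. For each linear map $\phi:A\to\mathbb{F}_2$ and each
$b\in\mathbb{F}_2^k$ of even weight, there is a solution
\begin{equation} \label{affine}
s(x_{i,a})=\phi(a)+b_i.
\end{equation}
These include the all-zero state, and they give every variable both values.

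\begin{lemma} \label{parityLemma}
Let $\eta=(k2^{k+2}/\nu)^{1/2}$. If $Q\subseteq P$ and
$|Q|>(1+k\eta)|P|/2$, then two solutions of $P$ lie in different components
of $Q$.
\end{lemma}
\begin{proof}
A primal non-conflicting set contains at most half of the clauses of each
equation. Hence $\df(Q)>k\eta|P|/2$. Run \textsf{peel} with
$t=\eta2^{k-2}\Delta$ and $h=k\nu$. Since $th=k\eta|P|/2$, Lemma~\ref{peel}
shows that $U\ne\emptyset$. So $d_{Q[U]}(x)\ge t$ for all $x\in U$.

Choose $\phi$ and $b$ in~(\ref{affine}) independently and uniformly. Fix
$x\in U$, say $x=x_{1,a_1}$, and condition on the literal $l$ of $x$ that is
true. The vector $v$ of values in any one equation is uniform among the
vectors of even weight, subject to this condition, and is independent of
$\phi$. In each equation containing $x$, the variable $x$ supports exactly
one clause, which is therefore uniform among the $2^{k-2}$ clauses of the
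equation containing $l$. So the number $S$ of clauses of $Q[U]$ supported by
$x$ has mean $\mu\ge\eta\Delta$.

Consider two equations $(a_1,a_2,\ldots,a_k)$ and $(a_1,a_2',\ldots,a_k')$.
Their value vectors are $v$ and
$v+(0,\phi(a_2+a_2'),\ldots,\phi(a_k+a_k'))$. They are conditionally
independent if the $k-2$ vectors $a_i+a_i'$, $2\le i<k$, are linearly
independent. Given the first equation, this fails for at most
$2^{k-2}\Delta/\nu$ choices of the second. Thus $S$ has variance at most
$\mu2^{k-2}\Delta/\nu$, and Chebyshev's inequality gives
\[ \Pr(S<\eta\Delta/2)\le\frac{2^k}{\eta\nu}=\frac{\eta}{4k}. \]

Hence, for some solution $s$, at most $\eta|U|/(4k)\le\eta\nu/4$ variables
of $U$ support fewer than $\eta\Delta/2$ clauses of $Q[U]$. Let $K$ be the
rest of $U$, which is nonempty as $\eta\le1$. Each variable of $K$ supports
at least $\eta\Delta/2-(\eta\nu/4)(\Delta/\nu)>0$ clauses of $Q[K]$. So $K$
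is a core. By Lemma~\ref{core}(a), a solution~(\ref{affine}) that differs
from $s$ on $K$ lies in another component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{worst}]
For $k=2$ take $\{x\vee\bar y,\ \bar x\vee y\}$. For $k\ge3$ take $P$ with
$\nu$ large.
\end{proof}

For Theorem~\ref{hard} we arrange that $P$ is held at zero until some clause
of a given instance is violated. Selector variables are used in a similar
way by Papadimitriou and Wolfe~\cite{PW} for minimal unsatisfiability.

\medskip
\begin{proof}[Proof of Theorem~\ref{hard}]
Deciding whether a satisfiable 3-CNF formula $M=\{c_1,\ldots,c_q\}$ is an
island is PSPACE-complete~\cite{GKMP}; see~\cite[Proposition~11]{Sch} for
the restriction to satisfiable formulas. Take $P$ on new variables. Add
further variables $z_1,\ldots,z_q,w_0,\ldots,w_q$ and the {\em links\/}
\[ \bar z_i\vee\bar l, \qquad \bar w_0, \qquad
   \bar w_i\vee w_{i-1}\vee z_i, \qquad \bar x\vee w_q, \]
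where $1\le i\le q$, $l$ ranges over the literals of $c_i$, and $x$ ranges
over the variables of $P$. Replace each link or clause of $M$ with $j<k$
literals by its $2^{k-j}$ extensions to $k-j$ new padding variables. Let $C$
be the union of all these clauses and $P$, and let $M'$ be the part coming
from $M$.

In a solution of $C$, the clauses of $M$ force all $z_i$ to 0. This forces
all $w_i$, and then all variables of $P$, to 0. Conversely these values
extend any solution of $M$, with arbitrary padding. So $\sol(C)$ is the
product of $\sol(M)$ with a cube. Thus $C$ is satisfiable, and it is an
island if $M$ is.

Suppose that $M$ is not an island, and let $Q\subseteq C$ be an island. Some
solution of $Q$ violates a clause $c_i$, since otherwise paths in $\sol(Q)$
would project to paths joining all solutions of $M$. Keep the values of this
solution on the variables of $M$ and the padding variables. They satisfy
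$Q\cap M'$. Set $z_j=1$ exactly for $j=i$, and $w_j=1$ exactly for $j\ge i$.
All links now hold, whatever values the variables of $P$ take. So every
solution of $P$ extends to a solution of $Q$. Projecting paths in $\sol(Q)$
shows that all solutions of $P$ lie in one component of $Q\cap P$. By
Lemma~\ref{parityLemma},
\[ |Q|\le(1+k\eta)|P|/2+O_k(q+\nu). \]
Since $|P|\ge\nu^2$, this is at most $(1/2+\delta)|C|$ when $\nu$ is the
least power of two exceeding both $q$ and a suitable constant depending on
$k$ and $\delta$. The construction takes polynomial time.
\end{proof}

\section{Support Patterns} \label{patterns}

From now on $C$ is a random clause set as in Theorem~\ref{main}.
Inequalities are asserted for $k$ large enough and then $n$ large enough. We
often use $\ln k\le\rho\le k$ and $m\le0.7\cdot2^kn$. Put
\[ p=2^{1-k}, \qquad r=\lceil\sqrt{\ln k}\,\rceil. \]

We need a substitute for the independence used in Lemma~\ref{parityLemma}. A
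true literal with $d$ occurrences in $Q$ ought to support about
$\mathrm{Bin}(d,p)$ of them, and we need this for all $2^m$ subsets $Q$. We
avoid a union bound over $Q$ as follows. On a small block of variables, we
compare the whole distribution of the set of supported clauses with a
product distribution. The comparison involves only pairs of solutions, and
does not mention $Q$.

Let $J(s,s')$ be the probability that a random $k$-clause is true under both
$s$ and $s'$. If the two states agree on $zn$ variables, the clause is false
under both with probability at most $2^{-k}z^k$. Hence
\begin{equation} \label{joint}
J(s,s')\le(1-2^{-k})^2+4^{-k}\bigl((2z)^k-1\bigr).
\end{equation}
Call the ordered pair $(s,s')$ {\em close\/} if $z>(1+k^{-6})/2$. The first
lemma is a version of the pair count in~\cite{MMZ,ACR}.

\begin{lemma} \label{close}
The sum of $J(s,s')^m$ over all close pairs is at most $N^2e^{-k^9u}$.
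\end{lemma}
\begin{proof}
Put $\zeta=k^{10}2^{-k-1}$. The upper bound on $\alpha$ gives
$m2^{-k}(1-2^{-k})^{-2}\le(\ln2-\zeta)n$. By~(\ref{joint}), the pairs
differing on $vn$ variables contribute at most $N^2e^{n\psi(v)}$, where
\[ \psi(v)=H(v)-\ln2+(\ln2-\zeta)(1-v)^k \]
and $H(v)=-v\ln v-(1-v)\ln(1-v)\le v\ln(e/v)$. There are four ranges.
\begin{itemize}
\item $v\le k^{-2}$: Here $1/2\le(1-v)^k\le1-(k-1)v$, so
$\psi(v)\le v\ln(ep/v)-\zeta/2\le p-\zeta/2$.
\item $k^{-2}\le v\le1/k$: Here $(1-v)^k\le1-kv/2$, so
$\psi(v)\le v(1+2\ln k-(k/2)\ln2)\le-k^{-2}$.
\item $1/k\le v\le1/20$: Here $\psi(v)\le H(1/20)-(\ln2)/2<-0.1$.
\item $1/20\le v\le(1-k^{-6})/2$: Here $\psi(v)\le-k^{-12}/2+0.95^k$.
\end{itemize}
In each range $\psi(v)\le-\zeta/4$. The sum is therefore at most
$(n+1)N^2e^{-k^{10}u/8}$.
\end{proof}

Let $F(d)=\Pr(\mathrm{Bin}(d,p)\le r)$, with $F(d)=1$ for $d\le0$. The
function $F$ is nonincreasing.

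\begin{lemma} \label{key}
W.h.p.\ the following holds for all $Q\subseteq C$ and $U\subseteq V$. For
all but at most $Ne^{-k^2u}$ solutions $s$ of $C$, the number of variables
in $U$ that support at most $r$ clauses of $Q$ under $s$ is at most
\[ 2\sum_{x\in U}F\bigl(d_Q(x)-1/p\bigr)+2k^{-3}n. \]
\end{lemma}
\begin{proof}
Before drawing $C$, split $V$ as evenly as possible into
$\lfloor2^k/k^6\rfloor$ blocks. Each block $X$ has
$k^6u/2\le|X|\le2k^6u$. The number of blocks does not depend on $n$, so
events that hold w.h.p.\ for each block hold w.h.p.\ for all of them. Fix a
block $X$.

\medskip\noindent
{\em Step 1: Patterns.}
A clause is {\em attached\/} to a literal $l$ on $X$ if it contains $l$ and
no other variable of $X$. For a valuation $\xi$ of $X$, let $I(\xi)$ be the
set of indices of the clauses of $C$ attached to a literal true under $\xi$.
A {\em pattern\/} is a pair $y=(\xi,Y)$ with $Y\subseteq I(\xi)$. The
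pattern of a state $s$ consists of its restriction $\xi$ to $X$ and the set
$Y$ of those clauses in $I(\xi)$ whose other $k-1$ literals are all false
under $s$. Let $Z(y)$ be the number of solutions of $C$ with pattern $y$.
For each fixed $C$,
\[ w(\xi,Y)=2^{-|X|}p^{|Y|}(1-p)^{|I(\xi)|-|Y|} \]
is a probability distribution on patterns.

Call a pattern {\em small\/} if $|Y|\le4k|X|$. A random clause is attached
to a true literal of $\xi$ with some probability $\tau\le k|X|/(2n)$. Given
that a fixed state is a solution, its $|Y|$ is binomial with mean
$m\tau p/(1-2^{-k})\le k|X|$. Its pattern then fails to be small with
probability at most $(e/4)^{4k|X|}\le e^{-k|X|}$. By Markov's inequality,
w.h.p.\ at most $Ne^{-|X|}$ solutions have a pattern that is not small.

\medskip\noindent
{\em Step 2: Comparison with $w$.}
We show that w.h.p.
\begin{equation} \label{collision}
W:=\sum_{y\ \mathrm{small}}\frac{Z(y)^2}{w(y)}\le N^2\exp(5k^{-4}|X|).
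\end{equation}
Expand $W$ as a sum over ordered pairs $(s,s')$ of states with a common
restriction $\xi$ to $X$. There are $2^{2n-|X|}$ such pairs. Fix one, and
for $a\in\{1,1/p\}$ define a function $g_a$ on clauses. If $c$ is attached
to a true literal of $\xi$, let $c'$ be the disjunction of its other $k-1$
literals, and put
\[ g_a(c)=\begin{cases}
a & \mbox{if $c'$ is false under both $s$ and $s'$,}\\
1/(1-p) & \mbox{if $c'$ is true under both,}\\
0 & \mbox{otherwise.}
\end{cases} \]
For any other clause, let $g_a(c)$ be 1 if both states satisfy $c$, and 0
otherwise. The pair contributes to $W$ only if both states are solutions
with the same small pattern. Its contribution is at most each of
\begin{equation} \label{two}
2^{|X|}\prod_{c\in C}g_{1/p}(c) \qquad\mbox{and}\qquad
2^{|X|}p^{-4k|X|}\prod_{c\in C}g_1(c).
\end{equation}
The factors in each product are independent and identically distributed.

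Given that $c$ is attached to a true literal of $\xi$, the clause $c'$ is a
uniform $(k-1)$-clause on $V-X$. It is false under each state with
probability $p$. Write $p^2R$ for the probability that it is false under
both, so that it is true under both with probability $1-2p+p^2R$. If the
states agree on $zn$ variables, they agree on at most a fraction $z$ of
$V-X$. Hence $R\le(2z)^{k-1}$, and also $p^2R\le p$. Since both states
satisfy every clause attached to a true literal of $\xi$,
\begin{align*}
\E g_{1/p}&=J(s,s')+\tau\Bigl(pR+\frac{1-2p+p^2R}{1-p}-1\Bigr)
           =J(s,s')+\frac{\tau p\,(R-1)}{1-p},\\
\E g_1&=J(s,s')+\tau\Bigl(p^2R+\frac{1-2p+p^2R}{1-p}-1\Bigr)
        \le J(s,s')+\tau p.
\end{align*}

If the pair is not close, then $(2z)^k-1$ and $R-1$ are both at most
$2k^{-5}$. We also have $4^{-k}\le2^{-k}|X|/n$ and $\tau p\le k2^{-k}|X|/n$.
So~(\ref{joint}) gives
\[ \E g_{1/p}\le(1-2^{-k})^2\bigl(1+4k^{-4}2^{-k}|X|/n\bigr). \]
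By the first bound in~(\ref{two}), these pairs together contribute at most
$N^2\exp(4k^{-4}|X|)$ to $\E W$.

For close pairs we use the second bound. Since $J(s,s')\ge1/2$ and
$m\tau p\le k|X|$, we have $(\E g_1)^m\le J(s,s')^me^{2k|X|}$. By
Lemma~\ref{close}, these pairs together contribute at most
\[ 2^{(1+4k^2)|X|}e^{2k|X|}N^2e^{-k^9u}\le N^2e^{6k^8u-k^9u}\le N^2. \]
Markov's inequality now yields~(\ref{collision}).

\medskip\noindent
{\em Step 3: All subsets at once.}
Assume the conclusions of Steps~1 and~2 for every block, and let $Q$ and $U$
be arbitrary. For $x\in X\cap U$, let $d'(x)$ be the smaller of the numbers
of clauses of $Q$ attached to $x$ and to $\bar x$. Say that $x$ is
{\em weak\/} in the pattern $(\xi,Y)$ if $Y$ contains at most $r$ of the
clauses of $Q$ attached to the true literal of $x$. If $x$ supports at most
$r$ clauses of $Q$ under $s$, then $x$ is weak in the pattern of $s$.

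Draw a pattern from $w$ and condition on $\xi$. Different variables have
disjoint sets of attached clauses. So they are weak independently, each with
probability at most $F(d'(x))$. The number $S$ of weak variables thus has
$\E_we^S\le\exp(2\sum_{x\in X\cap U}F(d'(x)))$. Let $B$ be the set of small
patterns with
\[ S>2\sum_{x\in X\cap U}F(d'(x))+k^{-3}|X|. \]
Then $w(B)\le\exp(-k^{-3}|X|)$. By Cauchy--Schwarz and~(\ref{collision}),
\[ \sum_{y\in B}Z(y)\le\sqrt{W\,w(B)}\le N\exp(-k^{-3}|X|/4)
   \le Ne^{-k^3u/8}. \]
Discard these solutions, and those whose pattern is not small, for every
block. At most $Ne^{-k^2u}$ solutions are discarded. Each remaining solution
has at most $2\sum_{x\in U}F(d'(x))+k^{-3}n$ weak variables in total.

It remains to compare $d'$ with $d_Q$. A random clause has two variables in
a common block with probability at most $k^82^{-k}$. So w.h.p.\ $C$ has at
most $k^8n$ such clauses, and at most $k^9pn\le k^{-3}n/2$ variables occur
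in more than $1/p$ of them. This event does not depend on $Q$ or $U$. Every
other variable of $U$ has $d'(x)\ge d_Q(x)-1/p$, and the lemma follows.
\end{proof}

\section{Islands in a Random Clause Set} \label{random}

We collect some simpler properties of $C$, and then run the peeling
algorithm. Put
\[ h=\lceil(n/k)\ln\rho\rceil, \qquad L=(\ln k)^4, \qquad
   \gamma=e^{-\theta}/k, \qquad j=\lceil\gamma n\rceil. \]
Note that $\theta\le2\ln k$, $L\le e^\theta$ and $\gamma\ge k^{-5/2}$.

\begin{lemma} \label{uniform}
There is $\beta\in(0,2^{-k}]$, depending only on $k$, such that w.h.p.\ the
following hold.
\begin{enumerate}
\item[(a)] Every primal non-conflicting subset of $C$ has at most
$(1/2+1/k)m$ clauses.
\item[(b)] Every set $U$ of $n-h$ variables has $|C[U]|\le2m/\rho$.
\item[(c)] For every set $T$ of $\lceil Ln/k\rceil$ literals on distinct
variables, at most $m/k$ clauses of $C$ contain fewer than $(1-1/\ln k)L/2$
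literals of $T$.
\item[(d)] For every nonempty set $D$ of at most $\beta n$ variables, fewer
than $2|D|$ clauses of $C$ contain two or more variables of $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, the number of clauses of $C$ with a prescribed
property exceeds its mean by more than $m/(2k)$ with probability at most
$\exp(-m/(2k^2))$. Since $m\ge2^kn/k$, w.h.p.\ this happens for none of any
$(2k^4)^n$ prescribed properties.

For~(a), take an ordering and a state $s$ making all primal literals of the
subset true. Cut the ordering into $k^4$ intervals of nearly equal size.
Each clause of the subset either has two variables in one interval, or has a
true literal in the first interval that it meets. This property depends only
on $s$ and the ordered partition, for which there are at most $(2k^4)^n$
choices. Its probability is at most $1/2+k^{-2}$.

For~(b), there are at most $2^n$ sets $U$, and a clause lies within $U$ with
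probability at most $(1-h/n)^k\le1/\rho$.

For~(c), there are at most $3^n$ sets $T$. As $n\to\infty$, the number of
literals of $T$ in a random clause converges in law to
$\mathrm{Bin}(k,L/(2k))$. By Chernoff's bound, it is below the stated value
with probability at most $\exp(-(\ln k)^2/4)+o(1)\le1/(2k)$.

For~(d), the probability of failure is at most
\[ \sum_{1\le i\le\beta n}\binom ni\binom m{2i}
   \Bigl(\frac{ki}{n}\Bigr)^{4i}
   \le\sum_{1\le i\le\beta n}\Bigl(\frac{e^34^kk^4\,i}{n}\Bigr)^i. \]
This tends to 0 for $\beta=1/(2e^34^kk^4)$.
\end{proof}

Call a solution $s$ of $C$ {\em sparse\/} if, for every set $D$ of at most
$2j$ variables, fewer than $rj$ clauses of $C$ are supported under $s$ by a
variable of $D$ and contain a second variable of $D$.

\begin{lemma} \label{sparse}
W.h.p.\ all but at most $Ne^{-k^2u}$ solutions of $C$ are sparse.
\end{lemma}
\begin{proof}
It suffices to consider $|D|=2j$. Condition on a fixed state being a
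solution. The clauses remain independent, and the number of clauses in
question is binomial with mean at most
\[ \frac{mk^2(2j/n)^2}{2^k-1}\le5\rho k\gamma j=5j\exp(-(\ln k)^{2/3}). \]
So the state fails to be sparse with probability at most
\[ \binom n{2j}\Bigl(\frac{5e}{r}\exp(-(\ln k)^{2/3})\Bigr)^{rj}
   \le\bigl(k^6\exp(-(\ln k)^{7/6})\bigr)^j\le e^{-\gamma n}. \]
Since $\gamma n\ge2k^2u$, Markov's inequality finishes the proof.
\end{proof}

We use two thresholds on the frequency of a literal. Peeling at the lower
one costs few clauses. If many variables are then left below the higher one,
Lemma~\ref{uniform}(c) shows that few clauses are left at all.

\medskip
\begin{proof}[Proof of Theorem~\ref{main}]
Assume~(\ref{count}) and the conclusions of Lemmas~\ref{key},
\ref{uniform} and~\ref{sparse}. By Lemma~\ref{close} and Markov's
inequality, we may also assume that there are at most $N^2e^{-2k^2u}$ close
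pairs of solutions of $C$. Put
\[ \lambda_1=4\theta, \qquad \lambda_2=\ln k+3\theta. \]
Given any $Q\subseteq C$, run \textsf{peel} with $t=\lambda_1/p$ and $h$ as
above. Call $x\in U$ {\em light\/} if $d_{Q[U]}(x)<\lambda_2/p$.

\medskip\noindent
{\em Case 1: $|V-U|=h$, or at least $Ln/k$ variables are light.}
We claim that
\[ |Q[U]|\le(\lambda_2+16)m/\rho. \]
If $|V-U|=h$, this follows from Lemma~\ref{uniform}(b). Otherwise let $T$
consist of a rarer literal of each of $\lceil Ln/k\rceil$ light variables.
Counting their occurrences in $Q[U]$ and using Lemma~\ref{uniform}(c), we
get
\[ \Bigl(|Q[U]|-\frac mk\Bigr)\Bigl(1-\frac1{\ln k}\Bigr)\frac L2
   \le\Bigl\lceil\frac{Ln}k\Bigr\rceil\lambda_22^{k-1}. \]
The claim follows because $2^kn/k\le m/\rho$, $m/k\le m/\rho$ and
$\lambda_2/(1-1/\ln k)\le\lambda_2+14$.

Also $th\le(4\theta\ln\rho+1)m/(2\rho)$. Lemma~\ref{peel} now gives
\begin{equation} \label{defect}
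\df(Q)\le\frac{\ln k+4\theta\ln\rho+3\theta+17}{2\rho}\,m
      \le\Bigl(\varepsilon-\frac1\rho\Bigr)m.
\end{equation}

\medskip\noindent
{\em Case 2: $|V-U|<h$, and fewer than $Ln/k$ variables are light.}
Now every $x\in U$ has $d_{Q[U]}(x)\ge\lambda_1/p$. If
$1\le\lambda\le8\ln k$ and $d\ge\lambda/p$, then
\[ F(d-1/p)\le\lambda^r\,\E\lambda^{-\mathrm{Bin}(d-1/p,\,p)}
   \le\lambda^re^{-(1-1/\lambda)(\lambda-1)}
   \le\lambda^re^{2-\lambda}\le e^{\theta-\lambda}. \]
Use this with $\lambda_1$ for the light variables and with $\lambda_2$ for
the others, and apply Lemma~\ref{key} to $Q[U]$ and $U$. For all but at most
$Ne^{-k^2u}$ solutions of $C$, the number of variables in $U$ that support
at most $r$ clauses of $Q[U]$ is at most
\[ 2\Bigl(\frac{Ln}ke^{-3\theta}+\frac nke^{-2\theta}\Bigr)+2k^{-3}n
   \le4e^{-\theta}\gamma n+2k^{-3}n\le j. \]
Call a solution {\em good\/} if it has at most $j$ such variables and is
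sparse. At most $2Ne^{-k^2u}$ solutions are not good.

Let $s$ be good. Form $K$ by removing these at most $j$ variables from $U$.
Then, as long as possible, remove from $K$ a variable that supports fewer
than two clauses of $Q[K]$. A variable removed in this second phase supports
at least $r+1$ clauses of $Q[U]$, so at least $r$ of them contain a variable
removed from $U$ earlier. If the second phase lasted $j$ steps, the at most
$2j$ variables removed from $U$ by then would contradict the sparseness of
$s$. So it stops at a double core $K$ of $(Q,s)$ with
\[ |K|\ge n-h-2j\ge0.9n. \]

By Lemmas~\ref{core}(b) and~\ref{uniform}(d), all states in the
$\beta n$-component of $Q$ containing $s$ agree on $K$. Any two of them form
a close pair, so at most $Ne^{-k^2u}$ of them are solutions of $C$. A
$\beta n$-component without a good solution contains at most $2Ne^{-k^2u}$
solutions of $C$. By~(\ref{count}), every $\beta n$-component of $Q$
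therefore contains at most a fraction
\[ 2e^{-(k^2-k)u}\le e^{-u}\le e^{-\beta n} \]
of $\sol(C)$.

\medskip
A subset with $\df(Q)>\varepsilon m$ is not in Case~1, which proves~(a). An
island has all of $\sol(C)$ in one component, so it is not in Case~2 and
satisfies~(\ref{defect}). By Lemma~\ref{uniform}(a), its size is at most
\[ (1/2+1/k)m+(\varepsilon-1/\rho)m\le(1/2+\varepsilon)m. \]
Finally, Lemma~\ref{peel} with no peeling steps gives $\df(C)\le m/2$, and
so $\isl(C)\ge m/2$. This proves~(b).
\end{proof}

Theorem~\ref{main} needs $k$ to be large, and says nothing about random
3-SAT, where the greedy algorithm kept about 80\% of the clauses in the
experiments of~\cite{FKLS}. It also does not determine $\isl(C)/m$ when
$\rho$ is a bounded multiple of $\ln k$. Finally, part~(a) shows that a
search confined to a subset of large defect loses almost all solutions.
Whether it can still reach one of them from a natural starting state is left
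open.

\begin{thebibliography}{99}

\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan.
Algorithmic barriers from phase transitions.
In {\em Proc.\ 49th FOCS}, 793--802, 2008.

\bibitem{ACR} D.~Achlioptas, A.~Coja-Oghlan and F.~Ricci-Tersenghi.
On the solution-space geometry of random constraint satisfaction problems.
{\em Random Structures \& Algorithms\/} 38, 2011. Preliminary version by the
first and third authors in {\em Proc.\ 38th STOC}, 2006.

\bibitem{BLR} M.~Blum, M.~Luby and R.~Rubinfeld.
Self-testing/correcting with applications to numerical problems.
{\em J.\ Comput.\ System Sci.\/} 47, 1993.

\bibitem{CP} A.~Coja-Oghlan and A.Y.~Pachon-Pinzon.
The decimation process in random $k$-SAT.
arXiv:1102.3145, 2011.

\bibitem{FKLS} H.~Fang, Y.~Kilani, J.H.M.~Lee and P.J.~Stuckey.
Islands for SAT. arXiv:cs/0607071, 2006.

\bibitem{GKMP} P.~Gopalan, Ph.G.~Kolaitis, E.~Maneva and C.H.~Papadimitriou.
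The connectivity of Boolean satisfiability: computational and structural
dichotomies. {\em SIAM J.\ Comput.\/} 38, 2009.

\bibitem{HO} S.~Hirahara and N.~Ohsaka.
Optimal PSPACE-hardness of approximating $q$-CSP reconfiguration.
arXiv:2607.28099, 2026.

\bibitem{MMZ} M.~M\'ezard, T.~Mora and R.~Zecchina.
Clustering of solutions in the random satisfiability problem.
{\em Phys.\ Rev.\ Lett.\/} 94, 197205, 2005.

\bibitem{PW} C.H.~Papadimitriou and D.~Wolfe.
The complexity of facets resolved.
{\em J.\ Comput.\ System Sci.\/} 37, 1988.

\bibitem{Sch} K.W.~Schwerdtfeger.
The connectivity of Boolean satisfiability: dichotomies for formulas and
circuits. arXiv:1312.6679, 2013.

\bibitem{WYYZ} C.~Wang, Y.~Yin, Y.~Yu and Y.~Zhang.
Single-variable connectivity in random $k$-SAT.
arXiv:2611.05981, 2026.

\end{thebibliography}

\end{document}
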